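# Integrality gaps, tight up to constants, for low-congestion routing and column-sparse packing problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baveja and Srinivasan round column-restricted packing programs with entries in $[0,1]$, capacities at least $B\ge1$ and column sums at most $t$, losing a factor $O(t^{1/\lfloor B\rfloor})$. Under the same assumptions, we give a guarantee that depends on how path lengths vary with demands. It is never worse, up to a constant, and it can stay bounded as $t$ grows. For every such profile, it matches the worst integrality gap within an absolute constant. We also remove the column restriction, determining the worst gap within an absolute constant for all $B>1$ and $t\ge2$. For non-integral $B$, this improves the bounds of Chekuri, Quanrud and Torres. Our algorithms are deterministic and run in polynomial time.

*Keywords:* Approximation algorithms; Integrality gap; Packing; Routing; Randomized rounding

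## 1. Introduction

Logarithms are to base 2. Put $T_0=1$, $T_{\ell+1}=2^{T_\ell}$ and $\log^*x=\min\{\ell: T_\ell\ge x\}$. A *packing program* has variables $z_1,\dots,z_n\in\{0,1\}$, partitioned into *commodities*. It asks to maximize $w^{\mathrm T}z$ subject to $Az\le b$, with at most one variable of each commodity set to 1. The data are non-negative, and $A$ has $m$ rows and no zero column. We scale so that $\max_{i,j}A_{i,j}=1$, and we assume throughout that $B=\min_i b_i\ge1$. Write
$$\beta=\lfloor B\rfloor,\qquad \theta=B-\beta,\qquad t_p=\max_j\sum_i A_{i,j}^p,\qquad t=t_1 .$$
Let $y^*$ be the optimum of the LP relaxation. An algorithm has *ratio* $\alpha$ if it finds a feasible solution of value at least $y^*/\alpha$. The *integrality gap* is $y^*$ divided by the integral optimum.

We call the program a *low-congestion routing problem* (LCRP) if the nonzero entries of each column $j$ have a common value $\rho_j$. One may think of rows as edges and of column $j$ as a path carrying demand $\rho_j$. This class contains the LCRPs of [2]. If all commodities are singletons, we have a 0/1 *column-restricted packing integer program* (CPIP) [5].

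Let $d$ be the largest number of nonzeros in a column. Kolliopoulos and Stein [5] obtained ratio $O(d^{1/\beta})$ for column-restricted programs, and the main theorem of Baveja and Srinivasan [2] lowers this to $O(t^{1/\beta})$. Later work treats singleton commodities. Bansal, Korula, Nagarajan and Srinivasan [1] proved the $O(d^{1/\beta})$ bound for arbitrary matrices; see [3,6] for better constants in the $O(d)$ case. Also for arbitrary matrices, Chekuri, Quanrud and Torres [4] obtained ratio $O((1+t/B)^{1/(B-1)})$ for $B\ge2$ and $O(t/\theta^2)$ for $1<B<2$.

An example in [1] shows that $t^{1/\beta}$ is optimal for CPIPs as a function of $t$ and $B$ alone. To gain more than a constant, one must therefore use a finer parameter or a larger class of programs. We do both, with matching lower bounds.

**A finer parameter.** The *width* of a nonzero entry is $k_{i,j}=\lfloor b_i/A_{i,j}\rfloor$. Let $d_{j,k}$ be the number of entries of width $k$ in column $j$. For an LCRP, put
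$$k_j=\lfloor B/\rho_j\rfloor,\qquad \tau_j=\max_k d_{j,k}^{1/k}\ge1,\qquad \tau=\max_j\tau_j .$$
All widths in column $j$ are at least $k_j$. With equal capacities, demand $j$ fits $k_j$ times into an edge, and its path has $\tau_j^{k_j}$ edges.

A *profile* is a finite nonempty set $\Pi$ of pairs $(\kappa,\sigma)$, where $\kappa$ is a positive integer and $\sigma\ge1$. An LCRP *obeys* $\Pi$ if every column $j$ has $k_j=\kappa$ and $\tau_j\le\sigma$ for some pair in $\Pi$. The *level* of a pair is the $\ell$ with $T_\ell\le\kappa<T_{\ell+1}$. The pair is *$g$-heavy* if $\sigma^\kappa\ge g^{\kappa-1}$. Taking empty maxima to be zero, define
$$F(g)=\sum_{\ell\ge0}\max\{\sigma:\ (\kappa,\sigma)\in\Pi\text{ is $g$-heavy and has level }\ell\},$$
$$\Phi(\Pi)=\min_{g\in\{1,2,\dots\}}\bigl(g+F(g)\bigr).$$

Theorem 3.1 shows that, for every profile $\Pi$, the worst integrality gap of an LCRP obeying $\Pi$ is $\Theta(\Phi(\Pi))$, and that this ratio is attained efficiently. In particular, for LCRPs:

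(a) The column sum $t$ in the bound of [2] can be replaced by $t_\beta\le t$. That is, the ratio is at most a constant times the largest $\ell_\beta$-norm of a column.

(b) The ratio is $O(\tau(1+\log^*\tau))$, and the iterated logarithm is necessary. Thus the natural guess $O(\tau)$ is false.

For example, take unit capacities and demands $1,1/2,\dots,1/M$, where a demand $1/k$ uses $2^k$ edges. The bounds quoted above are then exponential in $M$ or do not apply, whereas our ratio is a constant.

**A larger class.** For $B>1$, let
$$\Gamma(t,B)=\min\bigl\{(t/\theta)^{1/\beta},\ t^{1/(\beta-1)}\bigr\},$$
where the first term is $\infty$ if $\theta=0$ and the second is $\infty$ if $\beta=1$. Theorem 3.2 gives ratio $O(\Gamma(t,B))$ for arbitrary packing programs, and a matching gap for every $t\ge2$. Hence, for each fixed non-integral $B$, the $O(t^{1/\beta})$ bound of [2] needs no column restriction. Compared with [4], the ratio falls from $t^{2/3}$ to $t^{1/2}$ at $B=2.5$, and from $t/\theta^2$ to $t/\theta$ for $1<B<2$. At integral $B\ge2$, the bound of [4] is optimal.

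Our lower bounds concern the LP relaxation, not computational hardness. We do not revisit the second part of the theorem of [2], on very large $B$; in that regime, [4] obtains value $(1-\varepsilon)y^*$ once $B=\Omega(\varepsilon^{-2}\log(t/\varepsilon))$.

Several tools are borrowed. Grouping by demand comes from [5,2], the alteration rule favoring small entries from [4], and tail bounds by symmetric polynomials from [7]. Our gap instances build on two examples of [1]: one has a row for every subset of a given size, and the other overloads full rows with tiny entries. The new ingredients are the rounding estimate that recovers the unit lost in the exponent in [4], the grouping into towers, and the construction in Lemma 3.2.

## 2. Preliminaries

### 2.1. Elementary estimates

For integers $r\ge0$,
$$\frac{(r+1)^r}{r!}=\prod_{s=1}^r\Bigl(1+\frac1s\Bigr)^s\le \mathrm e^r. \tag{1}$$
Hence, for positive integers $k$ and $q$,
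$$\binom{kq}{k}\le(\mathrm eq)^k,\qquad \binom{kq-1}{k-1}\le(\mathrm eq)^{k-1}. \tag{2}$$
Let $p\ge1$ and $D=3^pt_p$. For integers $k>\beta$ we have $(k+1)/\beta\le3(k-1)/\beta\le3^{(k-1)/\beta}$. Since $t_p\ge1$, it follows that
$$t_p\Bigl(\frac{k+1}{\beta}\Bigr)^p\le\begin{cases}D&\text{if }k=\beta,\\ D^{(k-1)/\beta}&\text{if }k>\beta.\end{cases} \tag{3}$$

Let $P_r$ be the $r$th elementary symmetric polynomial, with $P_0=1$.

**Lemma 2.1.** *Let $k\ge1$, and let $y$ be a vector with coordinates in $[0,1]$ and sum $s$.*

(i) $P_k(y)\ge s-k+1$.

(ii) *If $s>k-1$ and every nonzero coordinate is at least $1/R$, where $R\ge1$, then $P_k(y)\ge1/(2kR)$.*

**Proof.** (i) Let $V$ be a sum of independent 0/1 variables whose means are the coordinates of $y$. Then $P_k(y)=\mathrm E\binom Vk$, and $\binom vk\ge v-k+1$ for all integers $v\ge0$.

(ii) At least $k$ coordinates are nonzero; let $a$ be the smallest of them. If $k=1$, then $P_1(y)\ge a\ge1/R$. If $a\ge1-1/(2k)$, then $P_k(y)\ge a^k\ge1/2$. In the remaining case, let $y'$ be $y$ with the coordinate $a$ deleted. By (i),
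$$P_k(y)\ge aP_{k-1}(y')\ge a(1-a)\ge 1/(2kR).\qquad\square$$

### 2.2. The rounding scheme

Fix a feasible LP solution $x$, optimal unless stated otherwise. For a set $J$ of columns, put $W(J)=\sum_{j\in J}w_jx_j$. For a nonzero entry, put $\theta_{i,j}=b_i/A_{i,j}-k_{i,j}$. "Efficiently" will mean in deterministic polynomial time.

**Lemma 2.2.** *Consider any packing program, a set $J$ of columns and an integer $\gamma\ge4$. Suppose that, within each row, the nonzero entries in the columns of $J$ differ by a factor of at most $R\in[1,\infty]$. For these entries, define*
$$\pi_{i,j}=(\mathrm e/\gamma)^{k_{i,j}}\min\{\gamma,\ 1/\theta_{i,j},\ 2k_{i,j}R\},$$
*where $1/0=\infty$. If $\sum_i\pi_{i,j}\le1/4$ for every $j\in J$, then a feasible solution of value at least $W(J)/(2\gamma)$ can be found efficiently.*

**Proof.** Let $X_j$, $j\in J$, be independent 0/1 variables with means $x_j/\gamma$. For a nonzero entry $(i,j)$, form the vector
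$$Y^{i,j}=\bigl(A_{i,h}X_h/A_{i,j}:\ h\in J\setminus\{j\},\ A_{i,h}\le A_{i,j}\bigr).$$
Say that row $i$ *blocks* $j$ if the coordinates of $Y^{i,j}$ sum to more than $b_i/A_{i,j}-1$. Write $h\sim j$ if $h\in J\setminus\{j\}$ lies in the commodity of $j$. Keep column $j$ if $X_j=1$, no row blocks $j$, and $X_h=0$ for all $h\sim j$.

The kept columns form a feasible solution. The commodity constraints clearly hold. In row $i$, consider a kept column with the largest nonzero entry; since it is not blocked, the total load is at most $b_i$.

Fix an entry and write $k=k_{i,j}$ and $Y=Y^{i,j}$. Blocking means that $Y$ sums to more than $k-1+\theta_{i,j}$. By Lemma 2.1, the indicator of this event is at most each of
$$P_{k-1}(Y),\qquad P_k(Y)/\theta_{i,j},\qquad 2kR\,P_k(Y), \tag{4}$$
where expressions with an infinite coefficient are omitted. The coordinates of $Y$ are independent, and their means sum to some $\mu\le(k+1)/\gamma$. Thus $\mathrm E[P_r(Y)]\le\mu^r/r!$, and (1) gives
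$$\mathrm E[P_{k-1}(Y)]\le\gamma(\mathrm e/\gamma)^k,\qquad \mathrm E[P_k(Y)]\le(\mathrm e/\gamma)^k.$$
Let $Z_{i,j}$ be the expression in (4) corresponding to the minimum in $\pi_{i,j}$. Then $\mathrm E[Z_{i,j}]\le\pi_{i,j}$.

For every outcome, the kept columns have weight at least
$$\Psi(X)=\sum_{j\in J}w_jX_j\Bigl(1-\sum_{h\sim j}X_h-\sum_iZ_{i,j}\Bigr).$$
The factor in parentheses does not involve $X_j$, and its mean is at least $1-1/\gamma-1/4\ge1/2$. So $\mathrm E[\Psi]\ge W(J)/(2\gamma)$.

Finally, $\Psi$ is multilinear, so its conditional expectations are obtained by substituting means for the unfixed variables. Each $P_r$ is a coefficient of a product of at most $n$ linear polynomials and can be evaluated efficiently. Fixing the $X_j$ one at a time, without decreasing the conditional expectation, gives an outcome with $\Psi\ge\mathrm E[\Psi]$. $\square$

## 3. Results

The definition of $\Phi$ reflects a choice between two ways of rounding a column. It can be rounded together with arbitrary demands at cost about $\tau_j^{k_j/(k_j-1)}$, essentially as in [4]. Alternatively, it can be rounded with the demands of its own level at cost about $\tau_j$; the costs of different levels then add up.

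**Lemma 3.1.** *Given an LCRP obeying $\Pi$ and a positive integer $g$, ratio $128(g+F(g))$ can be attained efficiently.*

**Proof.** Call column $j$ heavy if $(k_j,\tau_j)$ is $g$-heavy, and light otherwise. This is easy to test: unless $g=1$ or $k_j=1$, heaviness requires $\tau_j\ge\sqrt2$, so only widths up to $2\log m$ matter.

A light column has $k_j\ge2$ and $\tau_j<g$. Hence $d_{j,k}\le\tau_j^k\le g^{k-1}$ for all $k\ge k_j$. With $\gamma=64g$,
$$\sum_i\pi_{i,j}\le\sum_{k\ge2}g^{k-1}\mathrm e^k\gamma^{1-k}=\frac{\mathrm e^2}{64-\mathrm e}<\frac14 .$$
So Lemma 2.2 applies to the set of light columns.

Next let $J$ be the set of heavy columns of level $\ell$, if there are any, and let $\sigma=\max_{j\in J}\tau_j$. Then $\sigma$ is at most the $\ell$th term of $F(g)$. Every $j\in J$ has $T_\ell\le B/\rho_j<T_{\ell+1}$, so the ratio $R$ of the largest to the smallest demand in $J$ is at most $2^{T_\ell}$. Every width $k$ in these columns is at least $T_\ell$, so $2kR\le4^k$. For an integer $\gamma\in[62\sigma,64\sigma]$,
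$$\sum_i\pi_{i,j}\le\sum_{k\ge1}\Bigl(\frac{4\mathrm e\sigma}{\gamma}\Bigr)^k\le\frac{4\mathrm e}{62-4\mathrm e}<\frac14 .$$
So Lemma 2.2 applies to $J$ as well.

Return the best of these solutions, and let $v$ be its value. Each set $J$ used above has $W(J)\le2\gamma v$, with its own $\gamma$. The sets partition the columns, so summing gives $y^*\le128(g+F(g))v$. $\square$

In the matching lower bound, we call columns *items* and use unit capacities and demands of the form $1/\kappa$. Rescaling to make the largest entry 1 changes neither $k_j$ nor $\tau_j$. An item of demand $1/\kappa$ therefore conforms to the pair $(\kappa,\sigma)$ if it lies in at most $\sigma^\kappa$ rows.

The basic piece is from [1]. For an integer $q\ge2$, a *$(\kappa,q)$-cell* has $\kappa q$ items of demand $1/\kappa$, and one row for each set of $\kappa+1$ of them. The all-$\frac12$ vector is feasible, but an integral solution contains at most $\kappa$ items. By (2), each item lies in at most $(\mathrm eq)^\kappa$ rows. We now link cells so that no solution can do well on two levels at once.

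**Lemma 3.2.** *Let $g$ exceed a sufficiently large absolute constant. Let $(\kappa_1,\sigma_1),\dots,(\kappa_L,\sigma_L)$ be $g$-heavy pairs with*
$$\kappa_1\ge16,\qquad \kappa_{r+1}\ge2^{2^{\kappa_r}},\qquad \frac g{\kappa_r}\le\sigma_r\le\frac g2,\qquad \sum_r\sigma_r\ge\frac g4 .$$
*Then some 0/1 CPIP with equal capacities obeys this profile and has integrality gap at least $g/960$.*

**Proof.** From $g^{\kappa_r-1}\le\sigma_r^{\kappa_r}\le(g/2)^{\kappa_r}$ we get $\kappa_r\le\log g$, and hence $L\le\log^*g$. Let $G$ and $q_r$ be the largest powers of two not exceeding $g/24$ and $\sigma_r/24$, respectively. Put
$$s_r=G/q_r,\qquad N_r=\lceil2\log^2g\rceil^{L-r}.$$
Then $s_r$ is an integer with $1\le s_r\le2\kappa_r$. As $g$ is large, $q_r\ge2$ and $\sum_rN_r\le g$.

*Items.* Tier $r$ consists of $N_r$ disjoint *blocks*, each made of $s_r$ disjoint $(\kappa_r,q_r)$-cells. A block thus has $\kappa_rG$ items. Spread a total weight $q_r$ evenly over the items of tier $r$.

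*Guards.* Each block of tier $r$ receives at most $3s_rG$ items from every later tier as its *guards*. We require the following property.

(H) If $r<r'$ and $S$ is a set of $\kappa_{r'}N_{r'}$ items of tier $r'$, then fewer than $N_r/s_r$ blocks of tier $r$ have no guard in $S$.

To obtain (H), let each block draw its guards as $3s_rG$ independent uniform samples from each later tier. Fix $r<L$. A set $S$ as in (H) is a $1/G$ fraction of its tier. So a fixed family of at least $N_r/s_r$ blocks misses $S$ with probability at most $\mathrm e^{-3N_r}$. There are at most $2^{N_r}$ families. By (2) and $\mathrm eG\le g$, the number of choices of $(r',S)$ is at most
$$L\,g^{N_{r+1}\log g}\le2^{2N_{r+1}\log^2g}\le2^{N_r}.$$
The $N_r$ are distinct positive integers, so (H) fails with probability at most $\sum_r(4/\mathrm e^3)^{N_r}<1$. Fix guards satisfying (H).

*Guard rows.* The guards of a block of tier $r<L$ have total demand at most
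$$\frac{6s_rG}{\kappa_{r+1}}\le\frac{\kappa_rg}{2\kappa_{r+1}}.$$
Partition them greedily into *bundles* of total demand at most 1, all but one of which have demand at least $1/2$. Since $\kappa_{r+1}\ge\kappa_r^{\kappa_r+1}$, there are at most $1+g/\kappa_r^{\kappa_r}$ bundles. For each bundle and each set of $\kappa_r$ items of the block, add a row containing exactly that bundle and those items.

*The profile is obeyed.* Consider an item of tier $r$, and write $(\kappa,\sigma)=(\kappa_r,\sigma_r)$. It lies in three kinds of rows.

- Its cell contributes at most $(\mathrm eq_r)^\kappa\le\sigma^\kappa/3$ rows.
- By (2), the number of guard rows of its own block that contain it is at most
$$(\mathrm eG)^{\kappa-1}\Bigl(1+\frac g{\kappa^\kappa}\Bigr)\le8^{1-\kappa}\bigl(g^{\kappa-1}+(g/\kappa)^\kappa\bigr)\le2\cdot8^{1-\kappa}\sigma^\kappa\le\frac{\sigma^\kappa}3.$$
- If $r>1$, it guards at most $g$ blocks and belongs to one bundle of each. By (2), this adds at most $g\cdot g^{\kappa_{r-1}}\le g^{\kappa-2}\le\sigma^\kappa/3$ rows.

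The total is at most $\sigma^\kappa$, as required.

*The gap.* Let $Q=\sum_rq_r$, so that $Q\ge g/192\ge G/8$. Every row has total demand at most 2. Hence the all-$\frac12$ vector is feasible and $y^*\ge Q/2$.

Fix a feasible integral solution. Call tier $r$ *dense* if at least $\kappa_rN_r$ of its items are chosen. A tier that is not dense contributes weight at most $q_r/G$. If there are dense tiers, let $r'$ be the last one. Its cells allow at most a $1/q_{r'}$ fraction of its items to be chosen, so it contributes at most 1.

Now let $r<r'$. A block of tier $r$ with a chosen guard has fewer than $\kappa_r$ chosen items, since otherwise a guard row is overloaded. By (H), there are fewer than $N_r/s_r$ other blocks in the tier, and each has at most $\kappa_rs_r$ chosen items. So tier $r$ has at most $2\kappa_rN_r$ chosen items and contributes at most $2q_r/G$.

The solution therefore has weight at most $1+2Q/G\le10Q/G$. The gap is at least $G/20\ge g/960$. $\square$

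**Theorem 3.1.** *There is an absolute constant $K>0$ such that, for every profile $\Pi$:*

(i) *for any LCRP with $B\ge1$ that obeys $\Pi$, a feasible solution of value at least $y^*/(128\,\Phi(\Pi))$ can be found efficiently;*

(ii) *some 0/1 CPIP with equal capacities $B\ge1$ obeys $\Pi$ and has integrality gap at least $K\Phi(\Pi)$.*

**Proof.** (i) The instance's own profile $\Pi_0=\{(k_j,\tau_j):1\le j\le n\}$ has $\Phi(\Pi_0)\le\Phi(\Pi)$. Also $\Phi(\Pi_0)\le1+mn$, because $\tau_j\le m$. Apply Lemma 3.1 to $\Pi_0$ for every $g\le1+mn$, and return the best solution.

(ii) An instance with one row and one column has gap 1, so we may assume that $\Phi(\Pi)$ exceeds a large constant. Let $g=\lfloor\Phi(\Pi)/2\rfloor$. Then $F(g)\ge g$. If some pair $(\kappa,\sigma)\in\Pi$ has $\sigma\ge g/24$, a $(\kappa,\lfloor\sigma/3\rfloor)$-cell with unit weights obeys $\Pi$ and has gap $\Omega(g)$.

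Otherwise, for each nonzero term of $F(g)$, choose a pair attaining it. Discard the pairs of levels $0$, $1$ and $2$; this removes at most $g/8$ from the sum of the $\sigma$'s. Then discard the pairs with $\sigma<g/\kappa$; this removes at most $g\sum_{\ell\ge3}1/T_\ell<g/8$. Among the remaining pairs, those whose levels lie in some one residue class modulo 3 have $\sigma$'s summing to at least $g/4$.

These pairs have $\kappa\ge T_3=16$. If one of them, $(\kappa,\sigma)$, has level $\ell$, the next has first coordinate at least $T_{\ell+3}>2^{2^\kappa}$. Lemma 3.2 now gives a gap of at least $g/960$. $\square$

**Corollary 3.1.** *For LCRPs with $B\ge1$, the algorithm of Theorem 3.1 has ratio at most*

(i) *$384\,(3^pt_p)^{1/\beta}$ for every $p\ge1$, and in particular at most $1152\,t_\beta^{1/\beta}\le1152\,t^{1/\beta}$;*

(ii) *$128\,\tau(4+\log^*\tau)$.*

*Moreover, for every sufficiently large $\sigma$, some 0/1 CPIP with $\tau\le\sigma$ has integrality gap $\Omega(\sigma\log^*\sigma)$.*

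**Proof.** For (i) and (ii) we use the instance's own profile.

(i) Column $j$ has at most $t_p/\rho_j^p$ nonzeros, all of width at least $k_j$. Thus $\tau_j^{k_j}\le t_p((k_j+1)/\beta)^p$. Take $g=\lfloor D^{1/\beta}\rfloor+1$. By (3), only columns with $k_j=\beta$ can be heavy, and they have $\tau_j\le D^{1/\beta}$. Hence $g+F(g)\le3D^{1/\beta}$.

(ii) Take $g=\lceil2\tau\rceil\le3\tau$. A heavy column has $k_j\le2^{k_j-1}\le\tau$. So $F(g)$ has at most $1+\log^*\tau$ nonzero terms, each at most $\tau$.

For the last claim, let $\Pi=\{(\kappa,\sigma):1\le\kappa\le\sqrt{\log\sigma}\}$. If $g\le\sigma\log\sigma$, every pair is $g$-heavy, because $(g/\sigma)^{\kappa-1}\le(\log\sigma)^{\sqrt{\log\sigma}}\le\sigma$. The pairs occupy $\log^*\sigma-O(1)$ levels. Thus $\Phi(\Pi)=\Omega(\sigma\log^*\sigma)$, and Theorem 3.1(ii) applies. $\square$

We now drop the column restriction. Columns can no longer be grouped by demand, so we use the term $1/\theta_{i,j}$ of Lemma 2.2 instead.

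**Theorem 3.2.** *Let $B>1$.*

(i) *For any packing program with minimum capacity $B$ and any fixed integer $p\ge1$, ratio $128\,\Gamma(3^pt_p,B)$ can be attained efficiently. In particular, so can ratio $384\,\Gamma(t,B)$.*

(ii) *For every $t\ge2$, some packing program with singleton commodities, all capacities $B$ and column sums at most $t$ has integrality gap at least $\Gamma(t,B)/28$.*

**Proof.** (i) Write $\Gamma=\Gamma(D,B)$, so that $\Gamma\ge D^{1/\beta}\ge1$. We apply Lemma 2.2 to all columns, with $R=\infty$ and an integer $\gamma\in[62\Gamma,64\Gamma]$.

Every width is at least $\beta$, and an entry of width $k$ exceeds $\beta/(k+1)$. So (3) gives $d_{j,\beta}\le D$, and $d_{j,k}\le\Gamma^{k-1}$ for $k>\beta$. The entries of width greater than $\beta$ therefore contribute to $\sum_i\pi_{i,j}$ at most
$$\sum_{k\ge2}\Gamma^{k-1}\mathrm e^k\gamma^{1-k}\le\frac{\mathrm e^2}{62-\mathrm e}<\frac18 .$$
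An entry of width $\beta$ has $\theta_{i,j}\ge\theta$, because $b_i/A_{i,j}\ge B$. Such entries contribute at most $D(\mathrm e/\gamma)^\beta\min\{\gamma,1/\theta\}$. If $\Gamma^\beta=D/\theta$, this is at most $(\mathrm e/62)^\beta$. Otherwise $\beta\ge2$ and $\Gamma^{\beta-1}=D$, and it is at most $\mathrm e(\mathrm e/62)^{\beta-1}$. Both bounds are below $1/8$, so Lemma 2.2 gives ratio $2\gamma\le128\Gamma$. For $p=1$, note that $\Gamma(3t,B)\le3\Gamma(t,B)$.

(ii) Now write $\Gamma=\Gamma(t,B)$. We may assume $\Gamma>28$. Let $q=\lfloor\Gamma/7\rfloor$, and take $n=\beta q$ items of unit weight. For a number $\delta\in(\theta,1]$ to be chosen, partition the items into $M\le1+2\delta q$ classes of size at most $\lfloor\beta/\delta\rfloor$. For every set $S$ of $\beta$ items and every class $C$, create a row of capacity $B$ with entries 1 on $S$, $\delta$ on $C\setminus S$, and 0 elsewhere.

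Every row sums to at most $2\beta$, so $y^*\ge n/2$. Given any $\beta+1$ items, let $S$ consist of $\beta$ of them and let $C$ be the class of the remaining one. That row has load $\beta+\delta>B$. The integral optimum is therefore at most $\beta$, and the gap is at least $q/2\ge\Gamma/28$.

By (2) and the identity $\binom{n-1}{\beta}=(q-1)\binom{n-1}{\beta-1}$, each column sum is at most
$$M\binom{n-1}{\beta-1}+\delta\binom{n-1}{\beta}\le(1+3\delta q)(\mathrm eq)^{\beta-1}.$$
We have $(\mathrm eq)^{\beta-1}\le t/2$: for $\beta=1$ because $t\ge2$, and otherwise because $q\le t^{1/(\beta-1)}/7$. Also,
$$3\theta q(\mathrm eq)^{\beta-1}\le\theta(3q)^\beta\le3t/7<t/2 .$$
So all column sums are at most $t$ once $\delta$ is close enough to $\theta$. $\square$

The upper bounds extend to programs with singleton commodities whose variables have arbitrary integer upper bounds, such as the CPIPs of [2,5]. Split an optimal LP solution into its integer and fractional parts. The integer part is feasible. The fractional part is a feasible LP solution of the 0/1 program on its support, and can be rounded as above. Taking the better of the two solutions increases the ratio by at most 1.
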